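# THE COMPLEXITY OF FINDING FEASIBLE STATIONARY POINTS OF INEQUALITY CONSTRAINED MINIMAX PROBLEMS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper determines how many evaluations are needed to find a nearly stationary feasible point of the problem: minimize $f_0(x)$ subject to $f(x)\le 0$, when the number $N$ of variables is fixed. The functions $f_0$ and $f$ are finite maxima of possibly nonconvex functions with bounded Lipschitz gradients. The feasible set lies in the unit ball, a feasible starting point is given, and no constraint qualification is assumed. The output must be feasible and satisfy the Fritz John conditions with residual $\varepsilon$ and complementarity error $\varepsilon^2$. We prove that the optimal worst-case number of evaluations has the following order.

| Dimension | Deterministic algorithms | Randomized algorithms |
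|---|---|---|
| $N=2$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$, up to a factor $\log(1/\varepsilon)$ |
| $N=3$ | $\varepsilon^{-2}$ | $\varepsilon^{-3/2}$ |
| $N\ge4$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

The lower bounds use one smooth constraint and one smooth objective, and the objective may be known to the algorithm in advance.

Our starting point is the method of centers of [Kiwiel 1981], which builds on [Huard 1968; Pironneau and Polak 1972]. It preserves feasibility and converges without normality of the problem. Kiwiel left open how to speed it up locally by a choice of metric. We answer the corresponding global, worst-case question. With the unit metric the method needs $O(\varepsilon^{-2})$ evaluations. No deterministic algorithm with the same guarantee improves this order with three or more variables, and no randomized one does with four or more.

Upper bounds of order $\varepsilon^{-2}$ for constrained problems are familiar [Cartis, Gould and Toint 2014]. Low-dimensional examples attain this order for particular methods [Cartis, Gould and Toint 2010]. The algorithm-independent lower bounds of [Carmon et al. 2020] and, for constrained problems, of [arXiv:2612.32206] let the dimension grow as $\varepsilon\to0$. On a box of fixed dimension the order $\varepsilon^{-2}$ is never optimal, since $O(\varepsilon^{-2N/(N+2)})$ evaluations suffice [Vavasis 1993]. On a square the deterministic order is $\varepsilon^{-1/2}$ [Vavasis 1993; Bubeck and Mikulincer 2020; Hollender and Zampetakis 2023]; see [arXiv:2612.44190] for boxes with second-order information. Our results show that a single nonconvex constraint can remove this advantage of low dimension.

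Several ideas are borrowed. Hiding a solution at the end of a path goes back to [Aldous 1983; Hirsch, Papadimitriou and Vavasis 1989]. Random paths were used for discrete local search in [Aaronson 2006], and with a clock coordinate in [Zhang 2009]. The unpredictable paths of [Benjamini, Pemantle and Peres 1998] were applied to stationary points in [Bubeck and Mikulincer 2020]. The main difficulty here is to fit many descent paths of length $1/\varepsilon$ into a bounded region, with an objective whose gradient stays Lipschitz. We do this with two relatives of the function of [Whitney 1935], one of them built on an embedding theorem of [Wu 2015].

The problem is stated in para. 2, and paras. 3 and 4 give the upper bounds. Para. 5 turns descent paths into feasible sets. Paras. 6 and 7 contain the lower bounds, and para. 8 collects the results.

We write $\langle x,y\rangle$ and $|x|$ for the Euclidean scalar product and norm, $B(x,r)$ for a closed ball and $g'$ for a gradient. The letters $c$ and $C$ denote positive constants depending only on $N$, which may change from line to line. The relation $a\asymp b$ means $ca\le b\le Ca$.

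## 2. PROBLEM STATEMENT

We study the problem

(2.1) $$\min f_0(x)\quad\text{s.t. } f(x)\le0,\qquad f_0=\max_{1\le i\le n}f_{0,i},\quad f=\max_{1\le i\le m}f_i .$$

Call a differentiable function $g:R^N\to R$ *admissible* if $|g'(x)|\le1$ and $|g'(x)-g'(y)|\le|x-y|$ for all $x,y$. We assume:

(A1) All $f_{0,i}$ and $f_i$ are admissible.

(A2) The feasible set lies in $B(0,1)$ and contains a given point $x^0$.

For $\lambda$ in the unit simplex of $R^{n+m}$ put

$$d(x,\lambda)=\sum_{i=1}^n\lambda_if_{0,i}'(x)+\sum_{i=1}^m\lambda_{n+i}f_i'(x),$$

$$e(x,\lambda)=\sum_{i=1}^n\lambda_i[f_0(x)-f_{0,i}(x)]-\sum_{i=1}^m\lambda_{n+i}f_i(x).$$

A point $x$ is *$\varepsilon$-stationary* if, for some such $\lambda$,

(2.2) $$f(x)\le0,\qquad |d(x,\lambda)|\le\varepsilon,\qquad e(x,\lambda)\le\varepsilon^2 .$$

For $\varepsilon=0$ these are the Fritz John conditions. The two tolerances correspond to the stopping test of [Kiwiel 1981]; see (3.2).

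A *query* at any point of $R^N$, feasible or not, returns the values and gradients of all $f_{0,i}$ and $f_i$ there. Other computations are free. Let $Q_N^{\rm det}(\varepsilon)$ be the least $Q$ for which some deterministic algorithm outputs an $\varepsilon$-stationary point of every problem satisfying (A1) and (A2) after at most $Q$ queries. Define $Q_N^{\rm ran}(\varepsilon)$ in the same way for randomized algorithms that succeed on each problem with probability at least $1/2$. Clearly $Q_N^{\rm ran}\le Q_N^{\rm det}$.

Throughout, $\varepsilon$ and the length $\eta$ introduced in para. 5 are sufficiently small in terms of $N$.

## 3. DIRECTION FINDING PROBLEM

At a feasible $x$, Kiwiel's subproblem with the unit matrix and all indices included is

(3.1) $$\min_{\beta,p}\ \beta+\tfrac12|p|^2\quad\text{s.t.}\quad \begin{cases}f_{0,i}(x)-f_0(x)+\langle f_{0,i}'(x),p\rangle\le\beta,& i\le n,\\ f_i(x)+\langle f_i'(x),p\rangle\le\beta,& i\le m.\end{cases}$$

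Its multiplier vector $\lambda$ lies in the unit simplex, and its optimality conditions give

(3.2) $$p=-d(x,\lambda),\qquad -\beta=|p|^2+e(x,\lambda).$$

Since $e(x,\lambda)\ge0$, the inequality $\beta\ge-\varepsilon^2$ implies (2.2). Let $\phi_x(y)=\max\{f_0(y)-f_0(x),f(y)\}$ be the improvement function. The left sides of the constraints in (3.1) are nonpositive at $p=0$, so (A1) yields

(3.3) $$\phi_x(x+\alpha p)\le\alpha\beta+\tfrac12\alpha^2|p|^2\le\tfrac12\alpha\beta,\qquad 0\le\alpha\le1 .$$

**LEMMA 3.1.** If $x$ is feasible but not $\varepsilon$-stationary, a query at $x$ provides a point $y\in B(x,\varepsilon)$ with $\phi_x(y)\le-\varepsilon^2/2$.

*Proof.* We have $|\beta|>\varepsilon^2$. Take $\alpha=\varepsilon^2/|\beta|$ in (3.3), and note that $|\alpha p|^2\le\varepsilon^4/|\beta|<\varepsilon^2$. ∎

## 4. ALGORITHMS

By (3.3), Armijo's rule with parameter $1/2$ always accepts the unit step. This version of Kiwiel's method therefore reads as follows.

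Step 0. Set $k=0$.

Step 1. Query $x^k$ and solve (3.1) for $\beta^k$ and $p^k$.

Step 2. If $\beta^k\ge-\varepsilon^2$, output $x^k$. Otherwise set $x^{k+1}=x^k+p^k$, increase $k$ and return to Step 1.

**PROPOSITION 4.1.** Let $\hat x$ solve (2.1). The method outputs an $\varepsilon$-stationary point after at most $1+2[f_0(x^0)-f_0(\hat x)]\varepsilon^{-2}\le1+4\varepsilon^{-2}$ queries.

*Proof.* By (3.3), each step preserves feasibility and lowers $f_0$ by more than $\varepsilon^2/2$. By (A1) and (A2), $f_0$ varies by at most $2$ on the feasible set. ∎

In low dimensions we reduce the problem to discrete local search. Let $V=(\varepsilon/\sqrt N)Z^N\cap[-2,2]^N$, so that every feasible point is within $\varepsilon/2$ of $V$. Call two points of $V$ *neighbours* if their distance is at most $2\varepsilon$. Each point has at most $C$ neighbours.

For $v\in V$, replace each component $g$ of $f_0$ and $f$ by $g(v)+\langle g'(v),x-v\rangle+\frac12|x-v|^2$, and call the resulting maxima $f_0^v$ and $f^v$. By (A1),

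(4.1) $$0\le f_0^v-f_0\le\varepsilon^2/4,\qquad 0\le f^v-f\le\varepsilon^2/4\qquad\text{on }B(v,\varepsilon/2).$$

One query at $v$ determines

(4.2) $$\Psi(v)=\min\{f_0^v(x): f^v(x)\le0,\ x\in B(v,\varepsilon/2)\}\in R\cup\{+\infty\}.$$

When this value is finite, the query also determines a minimizer $x_v$, which is feasible.

**LEMMA 4.2.** If $\Psi(v)$ is finite and no neighbour of $v$ has a smaller value, then $x_v$ is $\varepsilon$-stationary.

*Proof.* Otherwise apply Lemma 3.1 at $x_v$, and take $w\in V$ within $\varepsilon/2$ of the resulting point $y$. Then $w$ is a neighbour of $v$. By (4.1), $f^w(y)<0$ and $\Psi(w)\le f_0(x_v)-\varepsilon^2/4<\Psi(v)$. ∎

**PROPOSITION 4.3.** $Q_2^{\rm det}(\varepsilon)\le C\varepsilon^{-1}$ and $Q_N^{\rm ran}(\varepsilon)\le C\varepsilon^{-N/2}$.

*Proof.* Unless $x^0$ is already $\varepsilon$-stationary, the preceding argument provides $v^0$ with $\Psi(v^0)<\infty$. Evaluate $\Psi(v^0)$.

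For the first bound we use the bisection of [Llewellyn, Tovey and Trick 1989]. Maintain a rectangle, initially $[-2,2]^2$, that contains the best point evaluated so far and whose outside neighbours have all been evaluated. Halve its longer side, evaluate its grid points within $2\varepsilon$ of the dividing line, and keep a half containing the best point. When the sides fall below $\varepsilon$, evaluate the remaining points. Lemma 4.2 then applies to the best point. The costs form a geometric series with sum at most $C/\varepsilon$.

For the second bound we follow [Aldous 1983]. Let $S=\lceil\sqrt{|V|}\,\rceil$ and evaluate $S$ independent uniform points of $V$. With probability greater than $1/2$, one of them is among the $S$ best points of $V$. Start from the best of the sample and $v^0$, and move to better neighbours. In that event the descent ends within $S$ moves, each costing at most $C$ queries. ∎

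## 5. FEASIBLE SETS AROUND DESCENT PATHS

Let $g$ be admissible, let $\kappa,\eta\in(0,1]$, and put $\mu(x)=\max\{|g'(x)|,\eta\}$. The function $\mu$ is 1-Lipschitz. An oriented polygonal path $P\subset B(0,1/2)$ is *$(\kappa,\eta)$-steep* if each side has length at least $\kappa\eta$ and

(5.1) $$-\langle g'(y),u\rangle\ge\kappa\mu(y)$$

at each point $y$ of each side, where $u$ is the unit direction of that side. A single point counts as a steep path. Concatenations of steep paths are steep. A steep path cannot meet itself, since $g$ decreases strictly along it.

**LEMMA 5.1.** There is $c_\kappa>0$, depending only on $\kappa$, with the following property. To every $(\kappa,\eta)$-steep path $P$ one can assign an admissible function $f_P$ so that:

(i) the set $\{f_P\le0\}$ lies in $B(0,1)$ and contains the initial point of $P$;

(ii) near any point $x$, the function $f_P$ depends only on $P\cap B(x,\eta)$;

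(iii) if $\varepsilon\le c_\kappa\eta$, every $\varepsilon$-stationary point of the problem $\min\{g:f_P\le0\}$ is within $\eta$ of the terminal point of $P$.

*Proof.* A) We first round the corners. Put $b=\kappa\eta/4$. If $|x-y|\le b$, then (5.1) gives

$$-\langle g'(x),u\rangle\ge\kappa\mu(x)-2b\ge\kappa\mu(x)/2 .$$

At each corner replace the two adjacent pieces of length $b$ by the circular arc tangent to them at their outer ends. By (5.1) the turning angle $\vartheta$ is at most $2\arccos\kappa$, so the radius is $b\cot(\vartheta/2)\ge\kappa b$. The arc stays within $b$ of the corner. Its unit tangents are nonnegative combinations of the two side directions, with coefficients summing to at least one. The resulting unit-speed curve $\gamma$ thus satisfies

(5.2) $$-\langle g'(\gamma),\dot\gamma\rangle\ge\kappa\mu(\gamma)/2,\qquad |\ddot\gamma|\le4/(\kappa^2\eta)\ \text{ a.e.}$$

B) Put $R=\kappa^3\eta/100$. We claim that any $x$ within $R$ of $\gamma$ has a unique nearest point $\pi(x)$ on $\gamma$. Suppose that $\gamma(s)$ and $\gamma(\tilde s)$ are both nearest, with $s<\tilde s$, and write $\mu=\mu(\gamma(s))$. Their $g$-values differ by at most $2R\mu+2R^2\le4R\mu$. By (5.2) they differ by at least $\frac14\kappa\mu\min\{\tilde s-s,\eta/2\}$.

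Hence $\tilde s-s\le16R/\kappa$, and $|\gamma-x|\le17R/\kappa$ on $[s,\tilde s]$. On this interval the second derivative of $\frac12|\gamma-x|^2$ is at least $1-0.68>0$ almost everywhere. Some intermediate point is therefore nearer to $x$, a contradiction.

By [Federer 1959, Theorem 4.8], uniqueness within distance $R$ implies that, within distance $R/2$, the map $\pi$ is 2-Lipschitz and $\operatorname{dist}(x,\gamma)^2$ has gradient $2(x-\pi(x))$.

C) Fix a smooth nondecreasing $\psi$ that equals $t-1$ for $t\le2$ and is constant for $t\ge3$. With $h=R/4$ define

(5.3) $$f_P(x)=c_0h^2\,\psi\big(\operatorname{dist}(x,\gamma)^2/h^2\big).$$

By B), this function is admissible for a small absolute constant $c_0$. Its feasible set is $\{\operatorname{dist}(\cdot,\gamma)\le h\}$, which gives (i). On $B(x,h)$ it is determined by $\gamma\cap B(x,3h)$, and hence by $P\cap B(x,3h+2b)$. Since $3h+2b<\eta$, this gives (ii).

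D) Let $x$ be $\varepsilon$-stationary. Then $\delta=\operatorname{dist}(x,\gamma)\le h$, and for some $\lambda\in[0,1]$,

(5.4) $$|\lambda g'(x)+2c_0(1-\lambda)(x-\pi(x))|\le\varepsilon,\qquad c_0(1-\lambda)(h^2-\delta^2)\le\varepsilon^2 .$$

Suppose $\pi(x)$ is not the terminal point, and let $u$ be the tangent at $\pi(x)$. Then $\langle x-\pi(x),u\rangle\le0$, while (5.2) gives

$$-\langle g'(x),u\rangle\ge\kappa\mu(x)/2-2h\ge\kappa\mu(x)/4 .$$

Taking the scalar product with $u$ in (5.4), we obtain $\lambda\mu(x)\le4\varepsilon/\kappa$. For small $c_\kappa$ this forces $\lambda\le1/2$. Then (5.4) gives $2c_0\delta\le10\varepsilon/\kappa$ and $c_0(h^2-\delta^2)\le2\varepsilon^2$. Together these give $h\le C\varepsilon/\kappa$, which is false for small $c_\kappa$. So $\pi(x)$ is the terminal point, and (iii) follows. ∎

Below, "steep" means $(\kappa,\eta)$-steep with $\kappa$ depending only on $N$, and we take $\eta=\varepsilon/c_\kappa\asymp\varepsilon$.

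Our objectives come from Whitney's extension theorem, in the following form [Stein 1970, Ch. VI, Theorem 4]. Let $E\subset R^N$ be closed. Suppose $g:E\to R$ and $G:E\to R^N$ are bounded by $K$ and satisfy

(5.5) $$|G(x)-G(y)|\le K|x-y|,\qquad |g(y)-g(x)-\langle G(x),y-x\rangle|\le K|x-y|^2$$

for $x,y\in E$. Then $g$ has an extension to $R^N$, with gradient $G$ on $E$, which is admissible after division by $CK$.

## 6. DETERMINISTIC LOWER BOUNDS

The adversary moves the end of the path along a list of points, which we call stations. It needs so many routes between stations that each query can spoil only a bounded number of stations on average.

**LEMMA 6.1.** Let $g$ be admissible. Suppose there are points $z_1,\dots,z_M\in B(0,1/2)$ and nonnegative functions $\omega_1,\dots,\omega_M$ on $R^N$ such that:

(i) $\omega_i\ge1$ on $B(z_i,\eta)$, and $\sum_i\omega_i\le A$ everywhere;

(ii) for all $i<j$ there is a random steep path from $z_i$ to $z_j$ which, for every $x$, meets $B(x,\eta)$ with probability at most $\omega_i(x)+\omega_j(x)$.

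Then $Q_N^{\rm det}(\varepsilon)\ge M/(2A)-1$.

*Proof.* Take $f_0=g$ and $x^0=z_1$. Count the output as a last query, and suppose the algorithm makes $Q<M/(2A)$ queries $x_1,\dots,x_Q$. Call station $i$ *clean* at stage $q$ if $\sum_{k\le q}\omega_i(x_k)<1/2$. At most $2Aq<M$ stations are not clean. Let $i_q$ be the first clean station. Then $i_0=1$ and $i_q$ is nondecreasing.

We build steep paths $P_q$ from $z_1$ to $z_{i_q}$, beginning with $P_0=\{z_1\}$. When $x_q$ is submitted and $i_q=i_{q-1}$, put $P_q=P_{q-1}$.

If instead $i_q>i_{q-1}$, both stations were clean at stage $q-1$. By (ii) and the union bound, some steep path joins them and misses all the balls $B(x_k,\eta)$ with $k<q$. Append it to $P_{q-1}$ to get $P_q$.

In either case answer the query using $f_{P_q}$. By Lemma 5.1(ii), all earlier answers remain correct. The whole run is thus a run on the constraint $f_{P_Q}$. Since $i_Q$ is clean, the output lies outside $B(z_{i_Q},\eta)$. By Lemma 5.1(iii) it is not $\varepsilon$-stationary. ∎

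**PROPOSITION 6.2.** $Q_2^{\rm det}(\varepsilon)\ge c\varepsilon^{-1}$.

*Proof.* Take $g(x)=-x_1$ and $z_i=(i\eta,0)$ for $1\le i\le1/(4\eta)$. Join $z_i$ to $z_j$ by two sides with slopes $\xi$ and $-\xi$, where $\xi$ is uniform on $[1,2]$. This path is steep.

Write $r(x)=|x_2|+\eta$. The side with endpoint $z_i$ can meet $B(x,\eta)$ only if $|x-z_i|\le3r(x)$, and it does so with probability at most $C\eta/r(x)$. The same holds for $z_j$. Put $\omega_i(x)=C\eta/r(x)$ when $|x-z_i|\le3r(x)$, and $\omega_i(x)=0$ otherwise. At most $Cr(x)/\eta$ of these numbers are nonzero, so Lemma 6.1 applies with $A\le C$. ∎

In three dimensions we need $\eta^{-2}$ stations. They will lie on the image of the singular line of the Grushin plane, which is $R^2$ with the metric $dr^2+r^{-2}dt^2$. For $r,\tilde r\ge0$, the Grushin distance between $(r,t)$ and $(\tilde r,\tilde t)$ is comparable to

$$D=|r-\tilde r|+\min\Big\{|t-\tilde t|^{1/2},\ \frac{|t-\tilde t|}{\max\{r,\tilde r\}}\Big\};$$

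see [Bellaïche 1996]. The quotient is omitted when $r=\tilde r=0$. By [Wu 2015], the Grushin plane has a bi-Lipschitz embedding into $R^3$. After scaling and translation we obtain a map $X:[0,2]\times[0,1]\to B(0,1/4)\subset R^3$ and an absolute constant $c_1>0$ with

(6.1) $$c_1D\le|X(r,t)-X(\tilde r,\tilde t)|\le D/12 .$$

We use no other property of $X$.

**THEOREM 6.3.** $Q_3^{\rm det}(\varepsilon)\ge c\varepsilon^{-2}$.

*Proof.* A) *Routes.* Put $\theta=c_1/100$ and $r_l=\theta^{-1}\eta(1+\theta)^l$ for $l\ge0$. The *times of level $l$* are the integer multiples of $\theta r_l^2$. Let $t_1<\dots<t_M$ be the times of level $0$ in $[0,1]$, so that $M\asymp\eta^{-2}$. The stations are $z_i=X(r_0,t_i)$.

Given $i<j$, set $a_0=t_i$ and $b_0=t_j$. Let $a_{l+1}$ be the first time of level $l+1$ that is at least $a_l+\theta r_l^2$. Let $b_{l+1}$ be the last one that is at most $b_l-\theta r_l^2$. Both increments have size between $\theta r_l^2$ and $3\theta r_l^2$. Let $L$ be the last index with $a_L\le b_L$.

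The *route* from $i$ to $j$ visits $(r_0,a_0),\dots,(r_L,a_L)$. It then follows consecutive times of level $L$ up to $b_L$, and returns through $(r_{L-1},b_{L-1}),\dots,(r_0,b_0)$.

We have

$$\theta\sum_{k<l}r_k^2=\frac{r_l^2-r_0^2}{2+\theta},\qquad b_L-a_L\le6\theta r_L^2 .$$

Since $a_L\le1$, it follows that $r_L\le2$. It also follows that every vertex $v=(r_v,t_v)$ of the route satisfies

(6.2) $$\min\{|t_v-t_i|,\,|t_v-t_j|\}\le2r_v^2 .$$

The union of all routes is a finite directed graph. Put $z_v=X(v)$ and $\rho_v=\theta r_v\ge\eta$. Distinct vertices $v,w$ have $D\ge\frac12\theta\max\{r_v,r_w\}$, and hence $|t_v-t_w|\le CD^2$. So (6.1) gives

(6.3) $$|z_v-z_w|\ge c\max\{\rho_v,\rho_w\},\qquad |\rho_v-\rho_w|\le\frac{|z_v-z_w|}{100},\qquad |t_v-t_w|\le C|z_v-z_w|^2 .$$

For an arc $v\to w$ we have $D\le4\rho_v$, so

(6.4) $$|z_v-z_w|\le\rho_v/3,\qquad t_w-t_v\asymp\rho_v^2 .$$

By (6.3) and a volume comparison, $B(z_v,20\rho_v)$ contains at most $C$ of the points $z_w$. In particular the degrees of the graph are bounded.

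B) *Drawing the graph.* Let $e_1$ be the first coordinate vector. Draw each arc $v\to w$ as three segments $z_v\to y\to\tilde y\to z_w$, with bends

$$y\in B(z_v+\rho_ve_1,\rho_v/2),\qquad \tilde y\in B(z_w-\rho_ve_1,\rho_v/2).$$

These segments lie in $B(z_v,2\rho_v)$. We assign the *scale* $\rho_v$ to them, to the two bends and to $z_v$. The points $z_v$ and the bends are called *nodes*.

Choose the bends one at a time. Require each bend of an arc leaving $v$ to be at distance at least $c\rho_v$ from the affine hull of any three or fewer nodes already present in $B(z_v,8\rho_v)$. By (6.3), such nodes are vertices in $B(z_v,11\rho_v)$ or bends of arcs leaving those vertices. Their number is therefore bounded. For small $c$ the excluded slabs cannot cover the available ball, so the choice is possible.

Consider two distinct segments whose distance is at most $\rho$, the larger of their scales. By (6.3), both scales are at least $0.95\rho$, and all their endpoints lie in both of the balls just used. At most two of the endpoints are original vertices. List the distinct endpoints in order of creation, with original vertices first. Each is at distance at least $c\rho$ from the affine hull of its predecessors.

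The endpoints thus span a tetrahedron of volume at least $c\rho^3$ or, if the segments share a node, a triangle of area at least $c\rho^2$. Consequently:

(6.5) Two segments without a common node are at least $c\rho$ apart. Two segments with a common node enclose an angle of at least $c$. Each segment has length comparable to its scale.

C) *The objective.* Let $E$ be the union of the segments, oriented along the arcs. Each node $y$ has a unit vector $e_y$ whose scalar product with the direction of every incident segment is at least $c$. At a vertex take $e_y=e_1$. At a bend take the normalized sum of the two directions, and use (6.5).

Put $G(y)=-c_2\rho(y)e_y$, where $\rho(y)$ is the scale of $y$ and $c_2$ is small. Put $g(z_v)=-t_v$, and assign values at the bends that divide the drop along each arc into three equal parts.

On a segment from $y$ to $\tilde y$, with direction $u$ and scale $\rho$, define

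$$G(y+s(\tilde y-y))=(1-s)G(y)+sG(\tilde y)-\nu s(1-s)u,\qquad 0\le s\le1 .$$

Choose $\nu$ so that the line integral of $G$ equals $g(\tilde y)-g(y)$, and define $g$ on the segment by integration. By (6.4) and (6.5), $0\le\nu\le C\rho$ if $c_2$ is small. Hence $G$ is $C$-Lipschitz on the segment, and there

(6.6) $$\langle G,u\rangle\le-c\rho,\qquad |G|\le C\rho .$$

We now verify (5.5). Let $x$ and $y$ lie on arcs leaving $v$ and $w$, and let $\rho=\max\{\rho_v,\rho_w\}$. If $|x-y|\le c\rho$ with $c$ small, then by (6.5) they are joined in $E$ by a path of length at most $C|x-y|$. Integration along it gives (5.5). Otherwise $|G(x)|+|G(y)|\le C|x-y|$, and by (6.3),

$$|g(x)-g(y)|\le|t_v-t_w|+C\rho^2\le C|x-y|^2 .$$

This again gives (5.5). Extend $g$ and divide it by a constant. The result is an admissible function whose gradient satisfies (6.6) on $E$.

D) *Random paths.* Take the drawing of the route from $i$ to $j$. Move each of its nodes $y$, except the two stations, to $y+c_3\rho(y)\xi$, where $\xi$ is uniform in $B(0,1)\subset R^3$. On a side of scale $\rho$ this changes the direction by at most $Cc_3$, and the length and the gradient of $g$ by at most $Cc_3\rho$. By (6.6) and $\rho\ge\eta$, the new path is steep when $c_3$ is small.

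A side other than the first and the last consists of the points $y(s)+c_3\rho(s)\xi$, where $y(s)$ and $\rho(s)\asymp\rho$ are affine in $s$. It meets $B(x,\eta)$ only if $\xi$ is within $C\eta/\rho$ of the set

$$\big\{(x-y(s))/(c_3\rho(s)):\ 0\le s\le1\big\}.$$

This set lies on a straight line, so the probability is at most $C\eta^2/\rho^2$. For the first and last sides the same bound is trivial, since $\rho\asymp\eta$ there.

A side belonging to an arc that leaves $v$ can meet $B(x,\eta)$ only if $v$ lies in

$$V(x)=\{v:|x-z_v|\le4\rho_v\}.$$

This set has at most $C$ elements, as one sees from A) by considering its element of largest scale. Define

$$\omega_i(x)=C\sum_{v\in V(x),\ |t_v-t_i|\le2r_v^2}\eta^2/\rho_v^2 .$$

By (6.2), condition (ii) of Lemma 6.1 holds. The term of station $i$ itself gives $\omega_i\ge1$ on $B(z_i,\eta)$. Each $v$ contributes to at most $C\rho_v^2/\eta^2$ of the functions $\omega_i$, so $\sum_i\omega_i\le C$. Lemma 6.1 now applies with $M\asymp\eta^{-2}$. ∎

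## 7. RANDOMIZED LOWER BOUNDS

Against a randomized algorithm the path must be drawn in advance. We begin with a discrete game. Let $W_0,\dots,W_T$ be a random sequence with finitely many possible values and with $W_0$ fixed. A *probe* $(k,a)$ asks whether $W_k=a$, and it *succeeds* if so. We call $k$ its time.

**LEMMA 7.1.** Suppose that

(7.1) $$\Pr(W_{k+j}=a\mid W_0,\dots,W_k)\le A/j$$

for all $a$ and all $0\le k<k+j\le T$. If an adaptive strategy with $Q$ probes makes a successful probe of time $T$ with probability at least $1/2$, then $Q\ge T/(128A)$.

*Proof.* By fixing its random choices we may assume that the strategy is deterministic. Let $(k_q,a_q)$ be the $q$-th probe. Let $r_q$ be the largest time of an earlier successful probe, or $0$ if there is none. For integers $0\le t<T$, let $I_q(t)$ be the indicator of

$$r_q\le t<(r_q+k_q)/2 .$$

Let $E_t$ be the event that $I_q(t)=1$ for some successful probe $q$. When the strategy reaches time $T$, its successive record times partition $[0,T)$, and $E_t$ holds for at least half the integers of each part. Hence

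(7.2) $$\sum_t\Pr(E_t)\ge T/4 .$$

Fix $t$ and condition on $W_0,\dots,W_t$. The events $H_q=\{r_q\le t\}$ decrease with $q$. On $H_q$ all earlier probes of times beyond $t$ have failed, and the other answers are fixed by the conditioning. So $k_q$, $a_q$ and $r_q$ are constant on $H_q$.

The indices $q$ with $\Pr(H_q)<1/8$ together contribute at most $1/8$ to $\Pr(E_t)$. Consider any other $q$ for which $I_q(t)=1$ on $H_q$. By (7.1), applied to the constant values, its contribution is at most

$$\frac{A}{k_q-t}\le\frac{2A}{k_q-r_q}\le\frac{16A\Pr(H_q)}{k_q-r_q}.$$

Removing the conditioning, we obtain

$$\Pr(E_t)\le\frac18+16A\ \mathrm E\sum_{q:\,I_q(t)=1}\frac1{k_q-r_q}.$$

A probe with $k_q>r_q$ has $I_q(t)=1$ for at most $k_q-r_q$ values of $t$, and other probes have it for none. Summing over $t$ and using (7.2) gives $T/4\le T/8+16AQ$. ∎

**LEMMA 7.2.** Let $g$ be admissible and let $W$ satisfy (7.1). Suppose the points $y(k,a)\in R^N$ have mutual distances at least $c\eta$. Suppose also that the path $P$ with successive vertices $y(k,W_k)$ is always steep and has sides of length at most $C\eta$. Then $Q_N^{\rm ran}(\varepsilon)\ge cT/A-1$.

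*Proof.* Run the algorithm with $f_0=g$, $f=f_P$ and $x^0=y(0,W_0)$. A side that meets $B(x,\eta)$ has both endpoints in $B(x,C\eta)$, and this ball contains boundedly many points $y(k,a)$. Probing all of them determines $P\cap B(x,\eta)$. By Lemma 5.1(ii) this answers a query at $x$.

Treat the output as one more query. If it is $\varepsilon$-stationary, then by Lemma 5.1(iii) the probes include $(T,W_T)$. Now apply Lemma 7.1. ∎

**PROPOSITION 7.3.** $Q_2^{\rm ran}(\varepsilon)\ge c\varepsilon^{-1}/\log(1/\varepsilon)$.

*Proof.* We use a walk of the type introduced in [Häggström and Mossel 1998]. Choose $T=2^L$ with $1/8<T\eta\le1/4$. With independent variables $\xi_{l,i}$ uniform on $[0,1]$, put

$$W_k=\Big\lfloor\frac1{L+1}\sum_{l=0}^L\ \sum_{0\le i<k}\xi_{l,\lfloor i/2^l\rfloor}\Big\rfloor .$$

The increments are $0$ or $1$. The interval $[k,k+j)$ contains a dyadic block of length $2^l>j/4$, whose variable does not affect $W_0,\dots,W_k$. Given all the other variables, the quantity rounded in $W_{k+j}$ is uniform on an interval of length $2^l/(L+1)$. So (7.1) holds with $A=4(L+1)$. Apply Lemma 7.2 with $g(x)=-x_1$ and $y(k,a)=\eta(k,a)$. ∎

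For $N\ge3$ we fold a long cylinder so that it fills a fixed fraction of the unit ball, and so that a multiple of its axial coordinate extends to an admissible objective.

**LEMMA 7.4.** Let $N\ge3$ and let $w>0$ be small. There are a cylinder $Z=[0,\Lambda]\times\{u\in R^{N-1}:|u|\le cw\}$ with $\Lambda\ge cw^{1-N}$, a smooth map $\Gamma:Z\to B(0,1/4)$ and an admissible $g$ such that

(7.3) $$c\min\{|z-\tilde z|,w\}\le|\Gamma(z)-\Gamma(\tilde z)|\le C|z-\tilde z|,\qquad \|\Gamma''\|\le C/w,$$

(7.4) $$g(\Gamma(s,u))=-cw^{N-1}s .$$

*Proof.* A) Give $\{0,\dots,2^L-1\}^N$ its Hilbert order [Butz 1971]. In this order consecutive points are lattice neighbours, and the points of each dyadic cube are consecutive. Stretch every coordinate axis so that the gap between $j-1$ and $j$ becomes

$$a_l=1+2^{(3l-L)/2},$$

where $2^l$ is the largest power of two dividing $j$. A dyadic interval of $2^k$ points then has length $\sum_{l<k}2^{k-l-1}a_l\le3\cdot2^k$. The Hilbert order becomes a simple path with sides parallel to the axes.

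Take two vertices, and suppose the smallest dyadic cube containing both has $2^{l+1}$ points per edge. Their distance is at least $a_l$. The path between them stays in this cube. Since $N\ge3$, its length is at most

$$C2^{lN}\le C2^{3l+L(N-3)}\le C2^{L(N-2)}a_l^2 .$$

Scale by $w$, choosing $2^L\asymp1/w$ so that the path lies in $B(0,1/5)$. Its length is at least $cw^{1-N}$. Any two of its points $x,\tilde x$, with arc length coordinates $s,\tilde s$, satisfy

(7.5) $$w^{N-1}|s-\tilde s|\le C(|x-\tilde x|^2+w^2).$$

For vertices this was just shown. The general case follows because the distance between two edges of a product grid is attained at endpoints, each side has length at most $1$, and $w^{N-1}\le w^2$.

B) Sides have length at least $w$, and disjoint sides are at least $w$ apart. Round each right angle within distance $w/4$, using a fixed smooth elbow scaled by $w$. This gives a unit-speed curve $\sigma:[0,\Lambda]\to R^N$ with

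$$|\sigma''|\le C/w,\qquad |\sigma'''|\le C/w^2,\qquad |\sigma(s)-\sigma(\tilde s)|\ge c\min\{|s-\tilde s|,w\}.$$

Transport an orthonormal normal frame by $n_j'=-\langle n_j,\sigma''\rangle\sigma'$, and put $\Gamma(s,u)=\sigma(s)+\sum_ju_jn_j(s)$. For $|u|\le cw$ with $c$ small, $\Gamma'$ is within $1/4$ of an orthogonal matrix and $\|\Gamma''\|\le C/w$.

These bounds give the upper estimates in (7.3). They also give the lower estimate when $|s-\tilde s|$ is at most a small multiple of $w$. The separation of $\sigma$ gives it for the remaining pairs, after the radius of $Z$ is decreased by a constant factor. Rounding and thickening move points by $O(w)$ and change arc lengths by a bounded factor. So (7.5) persists on $E=\Gamma(Z)$, with $s$ the axial coordinate.

C) On $E$ let $g=-w^{N-1}s$ and $G=g'$. Then $|g|\le C$, $|G|\le Cw^{N-1}$ and $\|g''\|\le Cw^{N-2}$. If $|x-\tilde x|\le cw$ with $c$ small, then by (7.3) the two points are joined in $E$ by a path of length at most $C|x-\tilde x|$. Integration along it gives (5.5). For the other pairs, (5.5) follows from (7.5) and the bound on $G$. Extend $g$ and divide by a constant. ∎

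**THEOREM 7.5.** $Q_3^{\rm ran}(\varepsilon)\ge c\varepsilon^{-3/2}$, and $Q_N^{\rm ran}(\varepsilon)\ge c\varepsilon^{-2}$ for $N\ge4$.

*Proof.* Apply Lemma 7.4 with $w=\eta^{1/4}$ if $N=3$, and with $w=\eta^{1/(N-1)}$ if $N\ge4$. In both cases $w^{N-1}\ge\eta$ and $\eta/w\to0$. Choose integers $J\asymp w/\eta$ and

(7.6) $$T\asymp\min\{w^{1-N}/\eta,\ (w/\eta)^{N-1}\},\qquad T\le J^{N-1}.$$

Take the implied constants so small that the points $(w+k\eta,\eta a)$, for $0\le k\le T$ and $a\in\{0,\dots,J\}^{N-1}$, lie in $Z$ at distance at least $cw$ from its boundary. Let $y(k,a)$ be their images under $\Gamma$. By (7.3) these have mutual distances at least $c\eta$.

Let the coordinates of $W_k$ be independent copies of the distance from a simple random walk, started at $0$, to the nearest multiple of $2J$. After $j$ further steps, prescribing one coordinate confines a binomial variable with $j$ trials to at most two residue classes modulo $J$. By unimodality, each class has probability at most $1/J+Cj^{-1/2}$. Therefore

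$$\Pr(W_{k+j}=a\mid W_0,\dots,W_k)\le C\big(J^{1-N}+j^{-(N-1)/2}\big)\le C/j,\qquad j\le T .$$

The side from $y(k,W_k)$ to $y(k+1,W_{k+1})$ has length $\asymp\eta$ and lies in $\Gamma(Z)$. Along it the axial coordinate $s$ increases by $\eta$, while the gradient of $s$ is bounded and varies by at most $C\eta/w$. So the derivative of $s$ along the side is at least $c$. By (7.4) and $w^{N-1}\ge\eta$, the path is steep.

Lemma 7.2 gives $Q_N^{\rm ran}(\varepsilon)\ge cT-1$. By (7.6), $T\asymp\eta^{-3/2}$ for $N=3$ and $T\asymp\eta^{-2}$ for $N\ge4$. ∎

## 8. COMPLEXITY

Combining the upper and lower bounds gives the main result.

**THEOREM 8.1.** For problems satisfying (A1) and (A2), with stationarity defined by (2.2), and for all sufficiently small $\varepsilon$,

$$Q_N^{\rm det}(\varepsilon)\asymp\varepsilon^{-\min\{N-1,\,2\}}\quad(N\ge2),\qquad Q_N^{\rm ran}(\varepsilon)\asymp\varepsilon^{-\min\{N/2,\,2\}}\quad(N\ge3),$$

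$$\frac{c}{\varepsilon\log(1/\varepsilon)}\le Q_2^{\rm ran}(\varepsilon)\le\frac C\varepsilon .$$

The lower bounds hold with $n=m=1$ and with an objective known to the algorithm.

*Proof.* The upper bounds are Propositions 4.1 and 4.3. The lower bounds are Propositions 6.2 and 7.3 and Theorems 6.3 and 7.5, together with $Q_N^{\rm ran}\le Q_N^{\rm det}$. In each construction the objective depends only on $N$ and $\varepsilon$. ∎

**COROLLARY 8.2.** On this class, the method of centers of para. 4 is optimal up to a factor depending only on $N$: among deterministic algorithms when $N\ge3$, and among randomized algorithms when $N\ge4$.

**Remark 8.3.** The constraints (5.3) have nonzero gradient on the boundary of the feasible set, but its size is only of order $\varepsilon$. A uniform constraint qualification changes the answer. Fix $\sigma\in(0,1]$, and suppose that some solution $\hat x$ and some unit vector $u$ satisfy $f(\hat x+tu)\le-\sigma t$ for $0\le t\le\sigma$. The grid start of [Vavasis 1993] then applies.

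Construct $\Psi$ with a length $\delta\le\sigma$ in place of $\varepsilon$, and evaluate it everywhere, using $C\delta^{-N}$ queries. The point $\hat x+(\delta^2/\sigma)u$ and (4.1) show that $\min\Psi\le f_0(\hat x)+2\delta^2/\sigma$. From the best $x_v$, Proposition 4.1 requires at most $1+4\delta^2/(\sigma\varepsilon^2)$ further queries. The choice $\delta=\varepsilon^{2/(N+2)}$ gives $O(\varepsilon^{-2N/(N+2)})$ in total.

**Remark 8.4.** The requirement of a feasible output is essential to our lower bounds. The function (5.3) is constant away from the path, so infeasible stationary points of the constraint violation are easy to find in our examples. We make no claim about algorithms that may return such points, and we have not closed the logarithmic gap for $Q_2^{\rm ran}$.

## REFERENCES

Aaronson, S. 2006. Lower bounds for local search by quantum arguments. SIAM J. Comput. 35:804-824.

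Aldous, D. 1983. Minimization algorithms and random walk on the d-cube. Ann. Probab. 11:403-413.

arXiv:2612.32206. The Ω(ε⁻²) complexity barrier for nonconvex constrained optimization despite higher-order smoothness. Preprint.

arXiv:2612.44190. Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. Preprint.

Bellaïche, A. 1996. The tangent space in sub-Riemannian geometry. In Sub-Riemannian Geometry, 1-78. Basel: Birkhäuser.

Benjamini, I., R. Pemantle, and Y. Peres. 1998. Unpredictable paths and percolation. Ann. Probab. 26:1198-1211.

Bubeck, S., and D. Mikulincer. 2020. How to trap a gradient flow. Proc. 33rd Conference on Learning Theory.

Butz, A.R. 1971. Alternative algorithm for Hilbert's space-filling curve. IEEE Trans. Comput. 20:424-426.

Carmon, Y., J.C. Duchi, O. Hinder, and A. Sidford. 2020. Lower bounds for finding stationary points I. Math. Program. 184:71-120.

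Cartis, C., N.I.M. Gould, and Ph.L. Toint. 2010. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. 20:2833-2852.

Cartis, C., N.I.M. Gould, and Ph.L. Toint. 2014. On the complexity of finding first-order critical points in constrained nonlinear optimization. Math. Program. 144:93-106.

Federer, H. 1959. Curvature measures. Trans. Amer. Math. Soc. 93:418-491.

Häggström, O., and E. Mossel. 1998. Nearest-neighbor walks with low predictability profile and percolation in 2+ε dimensions. Ann. Probab. 26:1212-1231.

Hirsch, M.D., C.H. Papadimitriou, and S.A. Vavasis. 1989. Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5:379-416.

Hollender, A., and M. Zampetakis. 2023. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.

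Huard, P. 1968. Programmation mathématique convexe. Rev. Fr. Inform. Rech. Opér. 7:43-59.

Kiwiel, K. 1981. A Globally Convergent Quadratic Approximation for Inequality Constrained Minimax Problems. CP-81-9. Laxenburg: International Institute for Applied Systems Analysis.

Llewellyn, D.C., C. Tovey, and M. Trick. 1989. Local optimization on graphs. Discrete Appl. Math. 23:157-178.

Pironneau, O., and E. Polak. 1972. On the rate of convergence of certain methods of centers. Math. Program. 2:230-257.

Stein, E.M. 1970. Singular Integrals and Differentiability Properties of Functions. Princeton: Princeton University Press.

Vavasis, S.A. 1993. Black-box complexity of local minimization. SIAM J. Optim. 3:60-80.

Whitney, H. 1935. A function not constant on a connected set of critical points. Duke Math. J. 1:514-517.

Wu, J.-M. 2015. Bilipschitz embedding of Grushin plane in R³. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 14:633-644.

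Zhang, S. 2009. Tight bounds for randomized and quantum local search. SIAM J. Comput. 39:948-977.
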